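# THE WORST-CASE ERROR OF THE MINTY VARIATIONAL PRINCIPLE IN CONVEX SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We consider cone-convex set-valued functions $F$ with compact convex values in an $n$-dimensional space. A point $x^*$ solves a Minty inequality for one family of scalarizations, and a second family is radially lower semicontinuous. For every closed convex pointed solid cone, every pair of families and every value $F(x^*)$, we compute exactly how far $x^*$ can be from weak minimality. When both families consist of the extreme directions of the polar cone and $n\ge 3$, the error is at most $\frac{n-3}{n-2}$ times the order-unit diameter of $F(x^*)$, and no smaller constant works for all cones. We also find the best constant when extreme directions are replaced by faces of any given dimensions.

**2020 Mathematics Subject Classification:** 49J40, 49J53, 90C29, 52A20.
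**Key words:** Set-valued optimization, Minty variational principle, extreme directions, sharp error bounds.

**1. Introduction.** Let $K$ be a convex subset of a linear space, and let $Y$ be an $n$-dimensional space ordered by a cone $C$ with positive polar cone $C'$. Consider the problem

$$\min\nolimits_C F(x),\quad x\in K, \tag{1}$$

where $F:K\rightsquigarrow Y$ is $C$-convex with compact convex values, and put $\phi_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle$. Given $T\subset C'\setminus\{0\}$, a point $x^*\in K$ solves the scalarized Minty variational inequality (for short, VI) if

$$\text{for every } x\in K \text{ there is } \xi\in T \text{ with } (\phi_\xi)'_-(x,x^*-x)\le 0. \tag{2}$$

A Minty variational principle asserts that such a point solves (1). For the scalar principle see [3], and for its vector versions see [9] and [4].

Ginchev and Rocca [10, Theorem 3.3] obtained the principle for set $w$-minimizers under three assumptions: $C$ is polyhedral, $F(x^*)$ has an ideal point, and $\phi_\xi$ is radially lower semicontinuous for the *extreme* directions $\xi$ of $C'$. They asked whether this theorem and its unscalarized companion [10, Theorem 3.4] extend to other cones. A set-valued principle for an arbitrary cone appeared in [5]. Crespi, Rocca and Schrage [6, Corollary 3.3] need no ideal point, but assume radial upper Hausdorff continuity, which makes *all* scalarizations radially lower semicontinuous. Crespi and Schrage [7, Proposition 3.19(d)] need semicontinuity only for $\xi\in T$, but require $T$ to be finite. The last two results also cover infinite-dimensional image spaces.

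These are sufficient conditions. Here we determine, in finite dimensions, exactly how close to weak minimality (2) forces $x^*$ to be when semicontinuity is assumed on an arbitrary family $L$. Theorem 3.1 gives a formula for the worst error in terms of the faces of $C'$, together with examples on $K=[0,1]$ which approach it.

Theorem 3.2 gives the best bound valid for all cones. Suppose that $T$ and $L$ consist of the faces of $C'$ of dimension at most $j$ and at most $k$, respectively. Then the bound is

$$\frac{q}{q+1}\operatorname{diam}F(x^*),\qquad q=\left\lfloor\frac{\max\{j-1,\,n-3\}}{k}\right\rfloor .$$

For $j=k=1$ the constant is $0$ up to dimension three, $1/2$ in dimension four, and tends to $1$ as $n\to\infty$. To our knowledge, neither the formula nor these constants were known. We also show that [10, Theorem 3.4] fails as stated for every cone when $n\ge2$, and we give a corrected version.

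**2. Preliminaries.** Throughout, $2\le n=\dim Y<\infty$ and $C\subset Y$ is a closed convex pointed cone with nonempty interior. We fix $e\in\operatorname{int}C$ and put

$$B=\{\xi\in C'\mid\langle\xi,e\rangle=1\},\qquad \|y\|=\max_{\xi\in B}|\langle\xi,y\rangle| .$$

Diameters refer to this order-unit norm. The set $B$ is a compact convex base of $C'$ of dimension $n-1$, and every affine function on $B$ has the form $\langle\cdot,y\rangle$ with $y\in Y$. By homogeneity it suffices to use scalarizations with $\xi\in B$.

We use standard facts on faces [11, Section 18]. Each $\xi\in B$ lies in the relative interior of a unique face $G_\xi$ of $B$. This is the smallest face containing $\xi$. It is compact, and it is the convex hull of the extreme points of $B$ which belong to it. Put

$$E_k=\{\xi\in B\mid \dim G_\xi<k\},\qquad E=E_1 .$$

Thus $E_k$ represents the faces of $C'$ of dimension at most $k$, the set $E$ represents the extreme directions, and $E_n=B$.

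All set-valued functions have nonempty compact convex values. For such a set $A$ we write $h_A(\xi)=\min_{a\in A}\langle\xi,a\rangle$, which is a continuous concave function of $\xi$. A point $a\in A$ is an *ideal point* of $A$ if $A\subset a+C$, that is, if $h_A=\langle\cdot,a\rangle$ on $B$.

The function $F$ is *$C$-convex* if $tF(x^1)+(1-t)F(x^2)\subset F(tx^1+(1-t)x^2)+C$ for all $x^1,x^2\in K$ and $t\in[0,1]$. This holds if and only if all $\phi_\xi$, $\xi\in B$, are convex [2]. We write $\phi\in RLSC(K,x^*)$ if $t\mapsto\phi(x^*+t(x-x^*))$ is lower semicontinuous on $[0,1]$ for each $x\in K$. The derivative in (2) is $\phi'_-(x,u)=\liminf_{s\to0^+}(\phi(x+su)-\phi(x))/s$.

As in [10], $x^*$ is a *set $w$-minimizer* if there is no $x\in K$ with $F(x^*)\subset F(x)+\operatorname{int}C$. We measure the failure of this property by

$$\operatorname{err}(F,x^*)=\sup\{r\in\mathbb R\mid F(x^*)\subset F(x)+re+C\ \text{ for some }x\in K\}.$$

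Separation from the closed convex set $F(x)+re+C$ gives

$$\operatorname{err}(F,x^*)=\sup_{x\in K}\ \min_{\xi\in B}\big(\phi_\xi(x^*)-\phi_\xi(x)\big)\in[0,+\infty]. \tag{3}$$

If $F(x^*)\subset F(x)+\operatorname{int}C$, then the difference in (3) is positive for every $\xi\in B$, and so is its minimum. Conversely, $re+C\subset\operatorname{int}C$ for $r>0$. Hence $x^*$ is a set $w$-minimizer exactly when $\operatorname{err}(F,x^*)=0$.

Let $L,T\subset B$ with $T\ne\emptyset$. We call $(F,x^*)$ an *$(L,T)$-pair* if $F$ is $C$-convex on some convex set $K\ni x^*$, if $\phi_\xi\in RLSC(K,x^*)$ for all $\xi\in L$, and if (2) holds.

Finally, for a nonempty compact convex set $A\subset Y$ and $\xi\in B$, define

$$A^L_\xi=\{y\in Y\mid\langle\eta,y\rangle\ge h_A(\eta)\ \text{ for all }\eta\in L\cap G_\xi\},\qquad
\gamma^L_A(\xi)=h_A(\xi)-\inf_{y\in A^L_\xi}\langle\xi,y\rangle .$$

Since $A\subset A_\xi^L$, we have $0\le\gamma_A^L(\xi)\le+\infty$. For $L=E$ the infimum is a dual form of the concave roof construction (see [12]), but we need no results about roofs.

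## 3. Minty VI and approximate set $w$-minimizers.

We first fix the cone, then let it vary, and finally turn to the unscalarized VI.

### 3.1. Case 1: VI (2) for a given cone.

A face need not be exposed by a single vector of $C$. The following lemma provides a substitute.

**Lemma 3.1.** *Let $\xi^0\in B$ and $\varepsilon>0$. There exist $c^1,c^2,\ldots\in C$ such that*

$$\sum_{i\ge1}i\,\langle\xi^0,c^i\rangle<\varepsilon,\qquad \sum_{i\ge1}\langle\xi,c^i\rangle=+\infty\quad\text{for all }\xi\in B\setminus G_{\xi^0}.$$

**Proof.** Write $G=G_{\xi^0}$ and fix a norm on $Y^*$. Put

$$Q_i=\operatorname{conv}\{\xi\in B\mid\operatorname{dist}(\xi,G)\ge1/i\},\qquad\delta_i=\varepsilon\,2^{-i-1}/i .$$

The set $Q_i$ is compact, and it misses $G$ because $G$ is a face. If $Q_i=\emptyset$, take $c^i=0$.

Suppose $Q_i\neq\emptyset$. The set $\xi^0-\delta_iQ_i$ misses $C'$, since $\eta\in B$ and $\xi^0-\delta_i\eta\in C'$ imply $\eta\in G$. Strict separation gives $c\in C''=C$ with

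$$0\le\langle\xi^0,c\rangle<\delta_i\min_{\eta\in Q_i}\langle\eta,c\rangle .$$

Dividing $c$ by this positive minimum, we obtain $c^i\in C$ with $\langle\xi^0,c^i\rangle<\delta_i$ and $\langle\cdot,c^i\rangle\ge1$ on $Q_i$. The first series is then at most $\varepsilon/2$. The second diverges, because each $\xi\in B\setminus G$ lies in $Q_i$ for all large $i$. □

**Theorem 3.1.** *Let $L,T\subset B$, $T\neq\emptyset$, and let $A\subset Y$ be nonempty, compact and convex. Then*

$$\sup\{\operatorname{err}(F,x^*)\mid (F,x^*)\text{ is an }(L,T)\text{-pair},\ F(x^*)=A\}=\sup_{\xi\in\operatorname{cl}T}\gamma_A^L(\xi). \tag{4}$$

*Moreover, if $\xi^0\in\operatorname{cl}T$ and $0<r<\gamma_A^L(\xi^0)$, then there is an $(L,T)$-pair with $K=[0,1]$, $x^*=0$ and $F(0)=A$ such that:*

i) *$\phi_\xi$ is continuous for every $\xi\in L\cup(B\setminus G_{\xi^0})$;*

ii) *(2) holds with strict inequality at every $x\ne0$;*

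iii) *$F(0)\subset F(t)+rte+C$ for every $t\in[0,1]$.*

**Proof.** *The upper bound.* Let $(F,x^*)$ be an $(L,T)$-pair with $F(x^*)=A$. Fix $\bar x\in K$ and put

$$p(\xi,t)=\phi_\xi(x^*+t(\bar x-x^*)),\qquad r=\min_{\xi\in B}\big(h_A(\xi)-p(\xi,1)\big).$$

The function $p$ is convex in $t\in[0,1]$, and it is continuous and concave in $\xi$.

Apply (2) at $x^*+(\bar x-x^*)/i$ for $i\ge2$. We obtain $\xi^i\in T$ such that the left derivative of $p(\xi^i,\cdot)$ at $1/i$ is nonnegative. By convexity, $p(\xi^i,\cdot)$ is nondecreasing on $[1/i,1]$. Hence a cluster point $\bar\xi\in\operatorname{cl}T$ of $(\xi^i)$ satisfies $p(\bar\xi,t)\le p(\bar\xi,1)$ for all $t\in(0,1]$.

A real convex function on $[0,1]$ has a finite right limit at $0$. Therefore $\psi(\xi)=\lim_{t\to0^+}p(\xi,t)$ is a finite concave function on $B$, and

$$\psi(\bar\xi)\le h_A(\bar\xi)-r,\qquad \psi\ge h_A\ \text{ on }L. \tag{5}$$

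The second inequality is the semicontinuity assumption.

Since $\bar\xi$ is a relative interior point of $G_{\bar\xi}$, the restriction of $\psi$ to this face has a supergradient at $\bar\xi$ [11, Theorem 23.4]. Thus there is $y\in Y$ with $\langle\cdot,y\rangle\ge\psi$ on $G_{\bar\xi}$ and $\langle\bar\xi,y\rangle=\psi(\bar\xi)$. By (5), $y\in A^L_{\bar\xi}$ and

$$r\le h_A(\bar\xi)-\langle\bar\xi,y\rangle\le\gamma^L_A(\bar\xi).$$

In view of (3), this proves "$\le$" in (4).

*The construction.* The constant function $F\equiv A$ has error $0$, so it remains to prove the second assertion. Choose $y^0\in A^L_{\xi^0}$ with

$$\rho:=h_A(\xi^0)-\langle\xi^0,y^0\rangle>r .$$

Put $\varepsilon=\rho-r$, take the vectors $c^i$ of Lemma 3.1, and let $y^i=y^0+c^1+\dots+c^i$. Define

$$A_0=\operatorname{conv}\big((A-\rho e)\cup\{y^0\}\big),\qquad A_i=\operatorname{conv}\big(A\cup\{y^i\}\big),\quad i\ge1 .$$

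On $B$ the functions $g_i=h_{A_i}$ are given by

$$g_0=\min\{h_A-\rho,\langle\cdot,y^0\rangle\},\qquad g_i=\min\{h_A,\langle\cdot,y^i\rangle\},\quad i\ge1 .$$

Hence $g_0\le g_1\le\dots\le h_A$, and the functions $d_i=g_i-g_{i-1}$ are continuous and nonnegative. By the definition of $\rho$, the formula for $g_i(\xi^0)$ is valid for $i=0$ as well. It follows that

$$d_i(\xi^0)\le\langle\xi^0,c^i\rangle,\quad i\ge1. \tag{6}$$

Let $w_i(t)=\max\{1-it,0\}$ for $i\ge0$, and set

$$F(0)=A,\qquad F(t)=\varepsilon te+\sum_{i\ge0}\big(w_i(t)-w_{i+1}(t)\big)A_i,\quad 0<t\le1. \tag{7}$$

For each $t>0$ the coefficients are nonnegative and only finitely many are nonzero. So $F(t)$ is compact and convex. Summation by parts gives

$$\phi_\xi(t)=\varepsilon t+g_0(\xi)+\sum_{i\ge1}w_i(t)\,d_i(\xi),\qquad 0<t\le1,\ \ \xi\in B. \tag{8}$$

*Convexity and i).* Since $\sum_i d_i(\xi)<\infty$, the right side of (8) is a continuous convex function of $t\in[0,1]$. Its value at $0$ is $\lim_i g_i(\xi)\le h_A(\xi)=\phi_\xi(0)$. Raising the value at an endpoint preserves convexity, so $F$ is $C$-convex.

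Further, $\phi_\xi$ is continuous whenever $\lim_i g_i(\xi)=h_A(\xi)$. For $\xi\notin G_{\xi^0}$ this holds because $\langle\xi,y^i\rangle\to+\infty$. For $\xi\in L\cap G_{\xi^0}$ it holds because $\langle\xi,y^i\rangle\ge\langle\xi,y^0\rangle\ge h_A(\xi)$.

*The VI and ii).* At $x=0$ condition (2) is trivial. For $t\in(0,1]$, formula (8) gives

$$(\phi_\xi)'_-(t,-t)=-t\Big(\varepsilon-\sum_{1\le i\le1/t}i\,d_i(\xi)\Big). \tag{9}$$

By (6) and Lemma 3.1, this is negative at $\xi^0$. The sum is finite, so it is continuous in $\xi$. As $\xi^0\in\operatorname{cl}T$, expression (9) is negative at some $\xi\in T$.

*Property iii).* For all $\xi\in B$ we have $\phi_\xi(1)=\varepsilon+g_0(\xi)\le\phi_\xi(0)-r$. Convexity gives $\phi_\xi(t)\le\phi_\xi(0)-rt$, which is iii). In particular, $\operatorname{err}(F,0)\ge r$. □

Formula (4) contains the extension of [10, Theorem 3.3] to arbitrary cones. In view of [5] and [6] we claim no priority for this extension, but we need it below.

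**Corollary 3.1.** *If $(F,x^*)$ is an $(E,B)$-pair and $F(x^*)$ has an ideal point, then $x^*$ is a set $w$-minimizer.*

**Proof.** Let $a$ be the ideal point of $A=F(x^*)$. If $y\in A^E_\xi$, then $\langle\cdot,y-a\rangle\ge0$ at the extreme points of $G_\xi$, and hence at $\xi$. Thus $\gamma^E_A\equiv0$. □

For the Pareto cone, every value without an ideal point admits a counterexample.

**Example 3.1.** Let $C=\mathbb R^n_+$ and $e=(1,\dots,1)$, and define $u\in\mathbb R^n$ by $u_i=\min_{a\in A}a_i$. Then $\gamma_A^E(\xi)=h_A(\xi)-\langle\xi,u\rangle$. By (4) and the minimax theorem, the supremum of the errors of $(E,B)$-pairs with $F(x^*)=A$ is

$$\max_{\xi\in B}\min_{a\in A}\langle\xi,a-u\rangle=\min_{a\in A}\|a-u\|_\infty .$$

This vanishes exactly when $A$ has an ideal point.

**Corollary 3.2.** *The point $x^*$ is a set $w$-minimizer for every $(L,T)$-pair $(F,x^*)$ if and only if*

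$$\xi\in\operatorname{cl}(L\cap G_\xi)\quad\text{for every }\xi\in\operatorname{cl}T. \tag{10}$$

**Proof.** If $\xi\in\operatorname{cl}(L\cap G_\xi)$, then $\gamma_A^L(\xi)=0$ for every $A$, by continuity of $h_A$. Suppose instead that $\xi\notin\operatorname{cl}(L\cap G_\xi)$, and take $A=\{y\mid\|y\|\le1,\ \langle\xi,y\rangle=0\}$. Then $h_A(\xi)=0$ and $h_A<0$ on $B\setminus\{\xi\}$. By compactness, $h_A\le-\delta$ on $L\cap G_\xi$ for some $\delta>0$. Hence $-\delta e\in A^L_\xi$ and $\gamma_A^L(\xi)\ge\delta$. Now apply (4). □

Condition (10) holds whenever $L=T$ is closed. In the present setting this covers the results of [6] and [7] quoted in the Introduction. For $L=T=E$, condition (10) says precisely that $E$ is closed, since the extreme points of a face of positive dimension lie in its relative boundary.

Extreme points cannot in general be replaced by exposed ones. Let $L=T$ be the set of exposed points of $B$, and suppose that $\xi\in E$ is not exposed. The exposed points are dense in $E$ [11, Theorem 18.6], so $\xi\in\operatorname{cl}T$, while $L\cap G_\xi=\emptyset$. Hence (4) equals $+\infty$, even for $A=\{0\}$.

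### 3.2. Case 2: VI (2) for all cones of a given dimension.

For polytopes the next lemma follows from a stronger theorem of Dobbins and Frick [8, Theorem 1.1]. The proof below is the dimension count familiar from the Shapley–Folkman lemma; compare [1].

**Lemma 3.2.** *Let $\xi\in B$, and let $k\ge1$ and $q\ge0$ be integers with $\dim G_\xi<k(q+1)$. Then $\xi=(\eta^0+\dots+\eta^q)/(q+1)$ for some $\eta^0,\dots,\eta^q\in G_\xi$ with $\eta^0\in E_k$.*

**Proof.** The tuples in $G_\xi^{\,q+1}$ with mean $\xi$ form a nonempty compact convex set. Let $(\eta^0,\dots,\eta^q)$ be an extreme point of it, and let $V_i$ be the linear space parallel to $G_{\eta^i}$. All $V_i$ lie in the space parallel to $G_\xi$.

If $\dim V_i\ge k$ for all $i$, then there are $v^i\in V_i$, not all zero, with $\sum_i v^i=0$. For small $s>0$ both tuples $(\eta^i\pm sv^i)_i$ belong to our set, which contradicts extremality. Hence some $\eta^i$ lies in $E_k$, and we renumber. □

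**Theorem 3.2.** *Let $1\le j,k\le n$ be integers, and put $d=\max\{j-1,n-3\}$ and $q=\lfloor d/k\rfloor$. For every $C$ and $e$ as in Section 2, every $(E_k,E_j)$-pair satisfies*

$$\operatorname{err}(F,x^*)\le\frac{q}{q+1}\operatorname{diam}F(x^*). \tag{11}$$

*The constant is best possible for all $n,j,k$. More precisely, if $q\ge1$, there are a cone $C$ in dimension $n$, a vector $e\in\operatorname{int}C$ and a polytope $A$ of diameter $1$ such that the errors of the $(E_k,E_j)$-pairs with $K=[0,1]$, $x^*=0$ and $F(0)=A$ have supremum $q/(q+1)$.*

**Proof.** *The upper bound.* The set $E_n=B$ and its relative boundary $E_{n-1}$ are closed. For $n\ge3$ the set $E_{n-2}$ is closed as well. Indeed, it arises from $E_{n-1}$ by removing the relative interiors of the $(n-2)$-dimensional faces. These are open in $E_{n-1}$, because near each of their points $B$ coincides with a half-space of its affine hull. Since $d+1=\max\{j,n-2\}$, we conclude that $\operatorname{cl}E_j\subset E_{d+1}$.

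Write $A=F(x^*)$, $D=\operatorname{diam}A$ and $L=E_k$. Let $\xi\in\operatorname{cl}E_j$ and $y\in A^L_\xi$. Then $\dim G_\xi\le d<k(q+1)$, so Lemma 3.2 provides $\eta^0,\dots,\eta^q$. Choose $a\in A$ with $\langle\eta^0,a\rangle=h_A(\eta^0)$. Since $\eta^0\in L\cap G_\xi$, we have $\langle\eta^0,a-y\rangle\le0$.

Every extreme point $\eta$ of $G_\xi$ belongs to $L$, so

$$\langle\eta,a-y\rangle\le\langle\eta,a\rangle-h_A(\eta)\le D .$$

By linearity $\langle\cdot,a-y\rangle\le D$ on all of $G_\xi$. Consequently,

$$h_A(\xi)-\langle\xi,y\rangle\le\langle\xi,a-y\rangle=\frac1{q+1}\sum_{i=0}^q\langle\eta^i,a-y\rangle\le\frac{q}{q+1}D .$$

Now (11) follows from Theorem 3.1.

*The lower bound.* Let $q\ge1$. We combine a product of simplices, as used in [8, Proposition 2.3], with a variant of the classical convex body whose set of extreme points is not closed [11, Section 18].

Let $\Delta\subset\mathbb R^q$ be a $q$-simplex with barycenter $0$, and put

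$$P=\underbrace{\Delta\times\dots\times\Delta}_{k}\times[-1,1]^{d-kq}\subset\mathbb R^d .$$

Denote by $\beta_{il}$, $1\le i\le k$, $0\le l\le q$, the barycentric coordinates of the $i$-th factor, regarded as affine functions on $\mathbb R^d$. They take values in $[0,1]$ on $P$ and equal $1/(q+1)$ at the origin. A face of $P$ is a product of faces of the factors. If its dimension is less than $k$, then one of its $k$ simplex factors is a vertex. Hence

$$\max_{i,l}\beta_{il}=1\quad\text{on every face of $P$ of dimension less than }k. \tag{12}$$

Put $m=n-1-d\in\{0,1,2\}$. According to whether $m$ is $0$, $1$ or $2$, let $\Gamma\subset\mathbb R^m$ be $\{0\}$, $[0,1]$ or $\{(s,s^2)\mid0\le s\le1\}$. The set

$$Q=\operatorname{conv}\big((P\times\{0\})\cup(\{0\}\times\Gamma)\big)\subset\mathbb R^d\times\mathbb R^m=\mathbb R^{n-1}$$

is compact and convex with nonempty interior.

Let $Y$ be the $n$-dimensional space of affine functions on $\mathbb R^{n-1}$. Let $C$ consist of those which are nonnegative on $Q$, and let $e\equiv1$. Then $C$ is closed, convex and pointed, and $e\in\operatorname{int}C$. Point evaluation identifies $Q$ with $B$, and $\|\cdot\|$ is the maximum norm on $Q$.

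Let $\xi^0\in B$ correspond to the origin. The set $P\times\{0\}$ is a face of $Q$ and $0\in\operatorname{int}P$, so $G_{\xi^0}=P\times\{0\}$. We claim that $\xi^0\in\operatorname{cl}E_j$.

If $m\le1$, then $d=j-1$ and $\xi^0\in E_j$. If $m=2$, fix $s\in(0,1]$ and consider the affine function $(u,v_1,v_2)\mapsto v_2-2sv_1+s^2$. It equals $s^2$ on $P\times\{0\}$ and $(\sigma-s)^2$ at $(0,\sigma,\sigma^2)$. So it exposes the point $(0,s,s^2)$ of $Q$. These extreme points tend to the origin as $s\to0^+$, which proves the claim.

Regard the $\beta_{il}$ as elements of $Y$ depending only on $u\in\mathbb R^d$. The projection of $Q$ to $\mathbb R^d$ is $P$, so they take values in $[0,1]$ on $Q$. Put $A=\operatorname{conv}\{-\beta_{il}\}$. Then $\operatorname{diam}A\le1$, with equality because $\|\beta_{10}-\beta_{11}\|=1$.

We have $h_A=-\max_{i,l}\beta_{il}$. By (12), $h_A=-1$ on $E_k\cap G_{\xi^0}$, so $-e\in A^{E_k}_{\xi^0}$. Therefore

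$$\gamma_A^{E_k}(\xi^0)\ge h_A(\xi^0)+1=\frac q{q+1},$$

and Theorem 3.1 supplies the required pairs. □

For instance, let $n\ge4$ and $T=E$. Semicontinuity on all faces of $C'$ of dimension at most $n-2$ yields the Minty principle for every cone. Semicontinuity on all faces of dimension at most $n-3$ still allows, for a suitable cone, errors arbitrarily close to $\frac12\operatorname{diam}F(x^*)$. The smallest instance can be written explicitly.

**Example 3.2.** Let $Y=\mathbb R^4$, $e=(1,1,0,0)$ and

$$C=\{y\mid y_1\ge0,\ y_2\ge0,\ \tfrac12(y_1+y_2)+sy_3+s^2y_4\ge0\ \text{ for all }s\in[0,1]\}.$$

The set $E$ consists of $(1,0,0,0)$, $(0,1,0,0)$ and the points $\xi^s=(\frac12,\frac12,s,s^2)$ with $0<s\le1$. Let $A\subset Y$ be the segment joining $(1,0,0,0)$ and $(0,1,0,0)$. It has diameter $1$.

Define $F$ by (7) with $y^i=(0,0,0,i)$, $\rho=\frac12$ and $0<\varepsilon<\frac12$. Every extreme scalarization is continuous. Since $d_i(\xi^s)\le s^2$, formula (9) shows that (2) holds at $t>0$ with the extreme direction $\xi^s$, where $s=t\sqrt\varepsilon$. Nevertheless,

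$$F(0)\subset F(t)+(\tfrac12-\varepsilon)te+C,\qquad 0\le t\le1,$$

so every other feasible point strictly dominates the Minty solution $x^*=0$.

**Remark 3.1.** In this example the sets $F(t)$ do not stay bounded as $t\to0^+$. This is unavoidable whenever $T\subset\operatorname{cl}L$. Indeed, if $F$ is bounded on the segment from $x^*$ to $\bar x$, then the function $\psi$ in (5) is Lipschitz. Hence $\psi\ge h_A$ on $\operatorname{cl}L$, and (5) forces $r\le0$.

### 3.3. Case 3: the unscalarized VI.

In [10] the space $Y$ is enlarged to $\tilde Y$ by adding a point $v_\infty$ for each ray $\mathbb R_+v$. A sequence in $Y$ converges to $v_\infty$ when its norms tend to infinity and its directions tend to that of $v$. The closure of $C$ in $\tilde Y$ is denoted by $\tilde C$. For $y\in F(x)$, the derivative $F'(x,y;u)$ consists of the limits in $\tilde Y$ of quotients $(y^i-y)/s_i$, where $s_i\to0^+$ and $y^i\in F(x+s_iu)$.

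Theorem 3.4 of [10] concerns the VI $F'(x,y;x^*-x)\not\subseteq\operatorname{int}\tilde C$, with an additional condition on infinite elements. Together the two requirements read

$$F'(x,y;x^*-x)\cap\big((Y\setminus\operatorname{int}C)\cup(\tilde Y\setminus\tilde C)\big)\ne\emptyset,\qquad x\in K,\ y\in F(x). \tag{13}$$

The theorem asserts that (13) makes $x^*$ a set $w$-minimizer, provided that $C$ is polyhedral, $F$ is $C$-convex, and $\phi_\xi\in RLSC(K,x^*)$ for $\xi\in E$. In fact these assumptions give no bound on the error.

**Theorem 3.3.** *Let $C$ be any cone as in Section 2.*

i) *There is a $C$-convex function $F$ on $K=[0,+\infty)$ with $F(0)=\{0\}$ and linear scalarizations, such that $x^*=0$ satisfies (13) and $\operatorname{err}(F,0)=+\infty$.*

ii) *Let $F$ be $C$-convex, let $\phi_\xi\in RLSC(K,x^*)$ for $\xi\in E$, and suppose that every value of $F$ has an ideal point. Then (13) implies that $x^*$ is a set $w$-minimizer.*

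**Proof.** i) Since $n\ge2$ and $C$ is closed and pointed, there is $v\notin C\cup(-C)$. After multiplying $v$ by a large number, we have $e+v\notin C$ and $e-v\notin C$. Put

$$F(t)=\{t(\sigma v-e)\mid-1\le\sigma\le1\}.$$

Then $\phi_\xi(t)=-t(1+|\langle\xi,v\rangle|)$ for $\xi\in B$. Hence $F$ is $C$-convex and the error is infinite.

At $x=0$ the derivative is $\{0\}$, so (13) holds there. Let $t>0$ and $y=t(\sigma v-e)$ with $-1\le\sigma\le0$. For $0<s\le\frac12$ we have $|\sigma+s|\le1-s$, and therefore

$$y+st(e+v)=t\big((\sigma+s)v-(1-s)e\big)\in F((1-s)t).$$

Thus $F'(t,y;-t)$ contains $t(e+v)\notin C$. For $\sigma\ge0$ it contains $t(e-v)\notin C$, by symmetry.

ii) Fix $x\in K$ and apply (13) at the ideal point $y$ of $F(x)$. We obtain quotients $z^i=(y^i-y)/s_i$ which converge either to some $z\in Y\setminus\operatorname{int}C$ or to some $v_\infty$ with $v\notin C$. Choose $\xi\in B$ with $\langle\xi,z\rangle\le0$ in the first case and with $\langle\xi,v\rangle<0$ in the second. Since $\phi_\xi(x)=\langle\xi,y\rangle$, in both cases

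$$(\phi_\xi)'_-(x,x^*-x)\le\liminf_i\langle\xi,z^i\rangle\le0 .$$

So $(F,x^*)$ is an $(E,B)$-pair, and Corollary 3.1 applies. □

Both halves of the proof of Theorem 3.1 use the finite dimension of $Y$. We do not know what replaces formula (4) in an infinite-dimensional image space.

## REFERENCES

[1] Z. Artstein. Discrete and continuous bang-bang and facial spaces or: look for the extreme points, *SIAM Rev.*, **22** (1980), 172–185.

[2] J. Benoist, N. Popovici. Characterizations of convex and quasiconvex set-valued maps, *Math. Methods Oper. Res.*, **57** (2003), 427–435.

[3] G. P. Crespi, I. Ginchev, M. Rocca. Minty variational inequalities, increase-along-rays property and optimization, *J. Optim. Theory Appl.*, **123** (2004), 479–496.

[4] G. P. Crespi, I. Ginchev, M. Rocca. Some remarks on the Minty vector variational principle, *J. Math. Anal. Appl.*, **345** (2008), 165–175.

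[5] G. P. Crespi, I. Ginchev, M. Rocca. Minty variational principle for set-valued variational inequalities, *Pac. J. Optim.*, **6** (2010), 39–56.

[6] G. P. Crespi, M. Rocca, C. Schrage. Variational inequalities characterizing weak minimality in set optimization, arXiv:1407.4292.

[7] G. P. Crespi, C. Schrage. Weak minimizers, minimizers and variational inequalities for set-valued functions. A blooming wreath?, arXiv:1409.3383.

[8] M. G. Dobbins, F. Frick. Barycenters of points in polytope skeleta, arXiv:1809.01613.

[9] F. Giannessi. On Minty variational principle, In: New trends in mathematical programming, 93–99, Dordrecht, Kluwer Acad. Publ., 1997.

[10] I. Ginchev, M. Rocca. Minty variational principle in set-valued optimization, In: Mathematics and Education in Mathematics, Proc. 37th Spring Conference of the Union of Bulgarian Mathematicians, Borovetz, 2008.

[11] R. T. Rockafellar. Convex analysis, Princeton, Princeton University Press, 1970.

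[12] A. Uhlmann. Roofs and convexity, *Entropy*, **12** (2010), 1799–1832.
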